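# Prior Information in Dirichlet Process Inference for Equal Variance Normal Mixtures: Exact Rate Exponents and Component Splitting

Claude

*Autonomous unpublished manuscript*

Point estimates can be built into a Dirichlet process mixture by concentrating part of the reference distribution around them. We determine the effect on the posterior mixing distribution when the data come from a fixed univariate finite normal mixture with an unknown common variance. The process is untruncated and its mass is fixed. A fixed number of centers, which may depend on the data, receive prior variance of order $n^{-\beta}$, $0\le\beta\le1$. The centers are assumed to approach fixed points, which include all the true means, to within the order of the prior standard deviation. We find the posterior Wasserstein error up to a factor $n^{o(1)}$, with matching upper and lower bounds. It is $n^{-1/2+o(1)}$ for $\beta=0$ and $\beta=1$. For every intermediate $\beta$ it is larger by a power of $n$, even if the centers are the true means. When the informative mass per component $a$ is large, the slowest rate has exponent asymptotic to $1/(4a)$. There is also a sequence of phases in which the posterior divides every true component into $2,3,4,\ldots$ pieces, whose positions and weights form a Gauss–Hermite quadrature rule. The density is estimated at a nearly parametric rate throughout.

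**Key Words:** Data dependent prior; Gamma process; Gauss–Hermite quadrature; Hankel determinant; Mixing distribution; Posterior contraction.

## 1. INTRODUCTION

Ishwaran and James (2002) used the Dirichlet process to estimate the mixing distribution of a finite normal mixture with no known bound on the number of components. One of their proposals was to concentrate part of the reference distribution near frequentist estimates of the means. This gave a visibly sharper posterior for the Hidalgo stamp data, though they advised caution. The question left open is whether such a prior brings the posterior closer to the true mixing distribution.

Later theory has mostly concerned a fixed reference distribution. Nguyen (2013) proved logarithmic Wasserstein rates for normal location mixtures. Bariletto, Le, Rinaldo, and Ho (2026) obtained logarithmic rates with an unknown common variance. Nguyen, Le, Bariletto, and Ho (2026) found faster, but still subpolynomial, rates for local features, and noted that a group of fitted atoms can compensate for an underestimated variance. The closest result to ours is due to Ascolani (2026). For a finite true mixture, a known location kernel, and a fixed reference distribution on a compact set, he proved the rate $n^{-1/2+o(1)}$.

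Data dependent hyperparameters were studied by Petrone, Rousseau, and Scricciolo (2014) and by Donnet, Rivoirard, Rousseau, and Scricciolo (2018), who gave conditions for consistency and upper bounds on rates. Upper bounds cannot show that one prior is worse than another, so we need two-sided results. Ours are pointwise in the true mixture. For minimax theory see Chen (1995), Heinrich and Kahn (2018), and Wu and Yang (2020).

### 1.1 THE MODEL AND THE INFORMATIVE PRIOR

Let $\phi(\cdot|\mu,\tau)$ be the normal density with mean $\mu$ and variance $\tau$, and put $f_{P,\tau}=\int\phi(\cdot|x,\tau)P(dx)$. The observations $X_1,\ldots,X_n$ are iid from

$$f_0=f_{Q_0,\tau_0},\qquad Q_0=\sum_{k=1}^d p_k\,\delta_{\mu_k},$$

where $d$, the weights $p_k>0$, the distinct means $\mu_k$, and $\tau_0>0$ are fixed and unknown. The fitted model is

$$(X_i|P,\tau)\overset{\text{iid}}{\sim}f_{P,\tau},\qquad P\sim\mathrm{DP}(\alpha H^*),$$

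with $\tau$ independent of $P$. The reference distribution is that of Ishwaran and James (2002, sec. 2.4):

$$H^*=w\,\mathrm N(\widehat Y_0,\widehat\sigma_0)+(1-w)\sum_{j=1}^M\widehat\gamma_j\,\mathrm N(\widehat Y_j,\widehat\sigma),\qquad \sum_{j=1}^M\widehat\gamma_j=1. \tag{1.1}$$

Hatted quantities may be computed from the same data, and are then inserted in Bayes' formula. We assume the following.

**(C1)** The numbers $\alpha>0$, $0<w<1$, and $M$ are fixed. The prior for $\tau$ is fixed and has a positive continuous density near $\tau_0$.

**(C2)** For some $\beta\in[0,1]$, the quantities $n^\beta\widehat\sigma$, $\widehat\sigma_0$, and $\widehat\gamma_j$ converge in probability to positive constants. Also, $\widehat Y_0$ converges in probability to a constant.

**(C3)** For $1\le j\le M$, $\widehat Y_j=\xi_j+O_P(n^{-\beta/2})$, where the constants $\xi_j$ include all of $\mu_1,\ldots,\mu_d$.

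Root-$n$ consistent estimates of the means satisfy (C3) for every $\beta$, as do the true means. Repeated and spurious centers are allowed. The noninformative choice $H^*=\mathrm N(\widehat Y_0,\widehat\sigma_0)$ is the special case $\beta=0$, $M=d$, $\widehat Y_j=\widehat Y_0$, $\widehat\sigma=\widehat\sigma_0$.

Writing $\gamma_j$ for the limit of $\widehat\gamma_j$, define

$$a_k=\alpha(1-w)\sum_{j:\,\xi_j=\mu_k}\gamma_j,\qquad A=\sum_{k=1}^da_k,\qquad B=\alpha-A.$$

So $A$ is the informative mass that is correctly placed.

### 1.2 GOALS AND PLAN OF THE ARTICLE

Section 2 gives the rate exponent and the limiting shape of the posterior mixing distribution. Both are determined by a piecewise linear minimization, which is examined in Section 3 and solved for an example in Section 4. Proofs are in the Appendix.

The argument compares the prior masses of configurations that fit the data equally well. This strategy follows Castillo (2008), Rousseau and Mengersen (2011), and Ascolani (2026). Rousseau and Mengersen showed, in particular, that the prior on the weights of an overfitted finite mixture governs whether extra components empty or merge. Our use of moment determinants goes back to Lindsay (1989). Gauss quadrature and Hermite expansions were used by Wu and Yang (2020) to construct normal mixtures that are hard to distinguish. The new ingredient is a two-sided estimate of the probability that a gamma process imitates the moments of a narrow normal distribution.

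## 2. THE POSTERIOR UNDER AN INFORMATIVE REFERENCE DISTRIBUTION

### 2.1 THE RATE EXPONENT

Put

$$\delta=n^{-1/2},\qquad s=\delta^\beta,\qquad t=\tau_0-\tau,\qquad \bar t=\max(t,\delta).$$

Here $s$ is the order of the informative standard deviation. A variance deficit $t>0$ goes unnoticed by the likelihood if $P$ resembles $Q_0*\mathrm N(0,t)$. The prior cost of this resemblance at $\bar t=\delta^y$ is measured by

$$E(y)=y+dF(y)+Av(y),\qquad 0<y\le1, \tag{2.1}$$

where

$$F(y)=\sum_{j\ge1}\{(1-jy)_++(1-\beta-jy)_+\},\qquad v(y)=\max_{j=0,1,\ldots}\{\min(jy,1)-2j\beta\}.$$

The first term in (2.1) accounts for the choice of $\tau$ and the second for matching moments near each mean. The third accounts for keeping the other informative atoms light.

Let $y_1=\min(2\beta,1)$, and let $\mathcal Y$ be the set of minimizers of $E$ over $[y_1,1]\cap(0,1]$. Section 3 shows that this set is nonempty and compact. Define

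$$\rho(y)=\begin{cases}y/2,&y\le1/2,\\ \max(y-\beta,\beta),&y>1/2.\end{cases}$$

We write $W_1$ for the Wasserstein distance of order one.

**Theorem 1.** *Assume (C1)–(C3) and let $\theta>0$. The posterior probability of the following event tends to one in probability: $\|f_{P,\tau}-f_0\|_1\le\delta^{1-\theta}$, $t\ge-\delta^{1-\theta}$, and for some $y\in\mathcal Y$,*

$$\delta^{y+\theta}\le\bar t\le\delta^{y-\theta},\qquad \delta^{\rho(y)+\theta}\le W_1(P,Q_0)\le\delta^{\rho(y)-\theta}.$$

If the minimizer $y$ is unique, the posterior error is therefore $n^{-\rho(y)/2+o(1)}$. The exponent depends only on $d$, $A$, and $\beta$.

**Corollary 1.** *Under (C1)–(C3):*

*(i) If $\beta=0$ or $\beta=1$, the posterior error is $n^{-1/2+o(1)}$.*

*(ii) If $0<\beta<1$, it is at least $n^{-\max(\beta,1-\beta)/2+o(1)}$. This is the exact rate if $\beta\ge1/2$ or $A<d-1$.*

*(iii) If $0<\beta<1/2$ and $A>d-1$, the posterior probability that $\tau<\tau_0$ tends to one. Equal-tailed credible intervals for $\tau$ of any fixed level then have coverage tending to zero.*

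Part (i) covers the noninformative prior, and extends the rate of Ascolani (2026) to an unknown variance and a normal reference distribution. By part (ii), every shrinkage rate $0<\beta<1$ loses a power of $n$ relative to that prior. Using the data twice is not the cause, since the loss also occurs with nonrandom, exactly correct centers.

### 2.2 SPLITTING OF THE COMPONENTS

The $\kappa$-point Gauss–Hermite rule $\sum_{i=1}^\kappa\omega_i\delta_{z_i}$ is the unique $\kappa$-point distribution that has the same first $2\kappa-1$ moments as $\mathrm N(0,1)$.

**Theorem 2.** *Assume (C1)–(C3), and suppose that $\mathcal Y=\{y\}$ with $y>2\beta$. Let $\kappa=\lfloor1/y\rfloor$ and $\theta>0$. The posterior probability of the following event tends to one in probability: $P$ has $d\kappa$ atoms $x_{ki}$ such that*

$$|P\{x_{ki}\}-p_k\omega_i|\le\theta,\qquad\left|\frac{x_{ki}-\mu_k}{\sqrt{\bar t}}-z_i\right|\le\theta,\qquad k\le d,\quad i\le\kappa.$$

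For $\kappa=2$ each component is cut in half. For $\kappa=3$ it is divided in the proportions $1/6,2/3,1/6$. Dirichlet process mixtures are already known to be inconsistent for the number of components (Miller and Harrison 2014), but in the setting of Ascolani (2026) the extra clusters have vanishing total mass. Here the extra components keep a positive share of the mass.

**Corollary 2.** *Fix $d$. The quantities in Theorems 1 and 2 behave as follows as $A\to\infty$.*

*(i) The infimum of $\rho(y)$ over $\beta\in[0,1]$ and $y\in\mathcal Y$ is $\{1+o(1)\}d/(2A)$. At $\beta=d/(2A-d)$, every $y\in\mathcal Y$ has $\rho(y)=\{1+o(1)\}d/(2A)$.*

*(ii) Fix $\kappa\ge2$ and $b$ such that*

$$\frac1{\kappa(\kappa+1)}<d-2b<\frac1{\kappa(\kappa-1)}.$$

*If $\beta=b/A$ and $A$ is large enough, then $\mathcal Y=\{(1-2\beta)/\kappa\}$, and Theorem 2 applies with $\kappa$ pieces per component.*

Thus the polynomial rate can be arbitrarily slow, and every Gauss–Hermite rule occurs as a posterior limit.

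## 3. COMPUTING THE EXPONENT

Let $K\ge1$, and suppose that $1/(K+1)\le y\le1/K$ and $y\ge2\beta$. Then

$$v(y)=\max\{K(y-2\beta),\,1-2(K+1)\beta\}.$$

With $y_K'=(1-2\beta)/K$ and $y_K''=(1-\beta)/K$, the slope of $E$ in this range is

$$\begin{cases}1-dK(K+1),&y<y_K',\\ 1-dK(K+1)+AK,&y_K'<y<y_K'',\\ 1-dK^2+AK,&y>y_K''.\end{cases} \tag{3.1}$$

The first slope is negative. In particular $\mathcal Y=\{1\}$ if $\beta=0$. If $\beta>0$, we are minimizing a continuous function on a compact interval.

If $1/(K+1)>2\beta$, then $y_K'>1/(K+1)$, so $1/(K+1)$ is not a minimizer. Hence every $y\in\mathcal Y$ with $2\beta<y<1$ satisfies, for some $K\ge1$,

$$\frac1{K+1}<y<\frac1K,\qquad v(y)=K(y-2\beta). \tag{3.2}$$

The smallest and largest minimizers are found among $y_1$, $1$, and those $y_K'$ and $y_K''$ that are at least $2\beta$. At these last points,

$$\begin{aligned}E(y_K')&=\frac{1-2\beta}K+K(d+d\beta-2A\beta)+(A-d)(1-2\beta),\\ E(y_K'')&=\frac{1-\beta}K+K(d-2A\beta)+(A-d)(1-\beta).\end{aligned} \tag{3.3}$$

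## 4. A SINGLE NORMAL POPULATION

Take $d=M=1$, $\alpha=8$, and $w=1/2$, so that $A=4$. Center the informative part of (1.1) at the sample mean, with $\widehat\sigma=n^{-\beta}$. Comparing the candidates of Section 3 gives Table 1.

*Table 1. Posterior behavior for $d=1$ and $A=4$. Errors are exact up to a factor $n^{o(1)}$.*

| Range of $\beta$ | Minimizer $y$ | $W_1(P,Q_0)$ | Shape of $P$ |
|---|---|---|---|
| $0\le\beta<1/12$ | $1-2\beta$ | $n^{-(1-3\beta)/2}$ | one dominant atom |
| $1/12<\beta<1/8$ | $(1-2\beta)/2$ | $n^{-(1-2\beta)/8}$ | two atoms of limiting weight $1/2$ |
| $1/8<\beta\le1$ | $\min(2\beta,1)$ | $n^{-\beta/2}$ | error on the scale of the prior |

The exponent is neither monotone nor continuous in $\beta$. It drops from $3/8$ to $5/48$ at $\beta=1/12$, and from $3/32$ to $1/16$ at $\beta=1/8$. For example, $\widehat\sigma=n^{-1/10}$ makes the posterior report two equal subpopulations in a sample from one normal distribution.

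## 5. DISCUSSION

Under (C1)–(C3), placing point estimates in the reference distribution never improves the exponent of the rate for $Q_0$, and it strictly worsens it for $0<\beta<1$. The reference distribution is shared by infinitely many atoms. Concentrating it near a true mean attracts the surplus atoms as well as the one that is needed, and puts them where the likelihood has most difficulty detecting them. The fitted density gives little warning, because it converges at a nearly parametric rate in every phase.

The threshold $A=d-1$ provides some guidance. Below it, the error is never worse than $n^{-1/4+o(1)}$. The stamp analysis of Ishwaran and James (2002), with $\alpha=1.7$, $w=1/2$, and about eight components, has $A$ well below this threshold.

Our rates leave a factor $n^{o(1)}$ undetermined, so they do not exclude a gain by a constant factor at $\beta=0$ or $\beta=1$. We have not treated truncated processes, a prior on $\alpha$, unequal variances, or a growing number of centers.

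## APPENDIX: PROOFS

Write $\ell=\log n$ and $R_n=\prod_i f_{P,\tau}(X_i)/f_0(X_i)$. The letters $c,C$ denote positive constants. The notation $a\preceq b$ means $a\le n^{o(1)}b$, with a nonrandom $o(1)$ that is uniform over the configurations considered. A quantity is *negligible* if it is $O(n^{-r})$ for every $r$. For a finite measure $\nu$, let $|\nu|$ be its mass and let $\Pi_\nu$ be the prior on $(P,\tau)$ with $P\sim\mathrm{DP}(\nu)$. Put

$$E^*=\min_{\mathcal Y}E+d(2-\beta)+B.$$

Let $\mathcal G_\theta$ be the event in Theorem 1, intersected with the event in Theorem 2 when the hypothesis of that theorem holds. It suffices to consider small $\theta$.

### A.1 REDUCTION TO NONRANDOM PRIORS

List the distinct limits in (C3) as $\xi_1,\ldots,\xi_L$, with $\xi_k=\mu_k$ for $k\le d$. Call a nonrandom sequence $\nu=\nu_n$ *$\zeta$-close* if it has density

$$h_0(x)+\sum_{l=1}^Ls^{-1}h_l\{(x-\xi_l)/s\}, \tag{A.1}$$

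where each $h_l$ is a fixed finite positive combination of normal densities, and

$$|B'-B|+\sum_{k=1}^d|a_k'-a_k|\le\zeta,\qquad a_k'=\int h_k,\quad B'=|\nu|-\sum_{k=1}^da_k'.$$

**Proposition 1.** *For any $\zeta>0$ and any $\zeta$-close sequence, $\int R_n\,d\Pi_\nu\ge\delta^{E^*-1+2\zeta}$ with probability tending to one.*

**Proposition 2.** *For each $\theta>0$ there are $g,\zeta_0>0$ such that, for any $\zeta_0$-close sequence, $\int_{\mathcal G_\theta^c}R_n\,d\Pi_\nu\le\delta^{E^*-1+g}$ with probability tending to one.*

**Proof of Theorems 1 and 2:** Fix $0<\zeta<\min(\zeta_0,g/6)$. For $0<\epsilon<1$, all normal densities with parameters sufficiently near $(u_0,v_0)$ lie between

$$(1-\epsilon)\phi(\cdot|u_0,(1-\epsilon)v_0)\quad\text{and}\quad(1+\epsilon)\phi(\cdot|u_0,(1+\epsilon)v_0).$$

Apply this to each term of (1.1), after centering and rescaling the informative terms. By (C2) and the tightness in (C3), there are finitely many pairs of $\zeta$-close sequences with $|\nu^-|<\alpha<|\nu^+|$ such that, with probability as near one as desired for large $n$, some pair satisfies

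$$\nu^-\le\alpha H^*\le\nu^+.$$

Hold the data fixed. If $\nu\le\nu'$ and $0<|\nu'|-|\nu|\le\zeta$, a draw from $\mathrm{DP}(\nu')$ can be written as

$$P'=(1-U)P+UP'',$$

with $P\sim\mathrm{DP}(\nu)$, $P''\sim\mathrm{DP}(\nu'-\nu)$, and $U\sim\mathrm{Beta}(|\nu'|-|\nu|,|\nu|)$ independent. We use this for $(\nu,\nu')=(\nu^-,\alpha H^*)$ and $(\alpha H^*,\nu^+)$.

In both cases the event $\{U\le1/n,\ \int|x|\,dP''\le C\}$ has probability at least $cn^{-\zeta}$, and on it $R_n(P',\tau)\ge R_n(P,\tau)/4$. On the same event, $(P',\tau)\in\mathcal G_\theta$ implies $(P,\tau)\in\mathcal G_{2\theta}$ for large $n$, because $P$ and $P'$ are then within $O(1/n)$ in total variation and in $W_1$. Therefore the posterior probability of $\mathcal G_{2\theta}^c$ is at most

$$Cn^{2\zeta}\,\frac{\int_{\mathcal G_\theta^c}R_n\,d\Pi_{\nu^+}}{\int R_n\,d\Pi_{\nu^-}}.$$

By the two propositions, with probability tending to one this is at most $C\delta^{g-6\zeta}$ for all of the finitely many pairs. That bound tends to zero. $\square$

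### A.2 GAMMA PROCESSES AND MOMENTS

Let $\Gamma$ be the gamma process with base measure $\nu$. Its masses and locations $(\lambda,x)$ form a Poisson process with intensity $\lambda^{-1}e^{-\lambda}d\lambda\,\nu(dx)$. The total mass $S$ has the $\mathrm{Gamma}(|\nu|,1)$ distribution and is independent of $P=\Gamma/S\sim\mathrm{DP}(\nu)$ (Ferguson 1973). In particular, $\Pr(|S-1|\le\delta)$ has exact order $\delta$.

A *$k$-atom part* of $\Gamma$ is a measure $\Lambda=\sum_{i\le k}\lambda_i\delta_{x_i}$ formed from $k$ of its atoms. We use the Mecke formula (Last and Penrose 2018, thm. 4.4) in the following form. For measurable $\Phi\ge0$,

$$\mathbb E\sum_\Lambda\Phi(\Lambda,\Gamma-\Lambda)=\int_{x_1<\cdots<x_k}\mathbb E\,\Phi(\Lambda,\Gamma)\prod_{i=1}^k\frac{e^{-\lambda_i}}{\lambda_i}\,d\lambda_i\,\nu(dx_i). \tag{A.2}$$

**Lemma 1.** *(i) The probability that a set $Z$ contains no atom heavier than $u$ is at most $(3u)^{\nu(Z)}$.*

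*(ii) If $\psi\ge1$ and $\int\log\psi\,d\nu\le C$, then $\Pr(\int\psi\,d\Gamma\le u)\ge cu^{|\nu|}$ for $0<u\le1$, where $c$ depends only on $C$ and $|\nu|$.*

**Proof:** For $u\le1$, the integral $\int_u^\infty\lambda^{-1}e^{-\lambda}d\lambda$ is within one of $\log(1/u)$. This gives (i). For (ii), put $u'=u/(1+2|\nu|)$. With probability at least $e^{-|\nu|-C}(u')^{|\nu|}$, no atom has $\lambda\psi(x)>u'$. Given this event, the mean of $\int\psi\,d\Gamma$ is at most $|\nu|u'\le u/2$. Apply Markov's inequality. $\square$

Write $m_j$ for the $j$th moment of a measure and $D_k=\det(m_{i+j})_{0\le i,j<k}$. For a $k$-atom measure put

$$V(\Lambda)=D_k(\Lambda)=\prod_i\lambda_i\prod_{i<j}(x_i-x_j)^2.$$

By the Cauchy–Binet formula, a discrete measure $G$ satisfies

$$D_k(G)=\sum_{k\text{-atom parts }\Lambda\text{ of }G}V(\Lambda). \tag{A.3}$$

We also need the following standard facts about Gauss quadrature (Gautschi 2004).

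- The map $\Lambda\mapsto(m_0,\ldots,m_{2k-1})$ is a bijection from positive $k$-atom measures onto the vectors whose $k\times k$ Hankel matrix is positive definite.
- The orthonormal polynomials $\varphi_0,\ldots,\varphi_{k-1}$ depend only on $m_0,\ldots,m_{2k-2}$. So do all entries of the tridiagonal Jacobi matrix, except the last diagonal entry $\int x\varphi_{k-1}^2\,d\Lambda$.
- The $x_i$ are the eigenvalues of this matrix, $m_j/m_0$ is the first diagonal entry of its $j$th power, and $1/\lambda_i=\sum_{j<k}\varphi_j(x_i)^2$.

The Jacobian of the moment map is a confluent Vandermonde determinant, with absolute value $\prod_i\lambda_i\prod_{i<j}(x_i-x_j)^4$. Consequently

$$\prod_{i=1}^k\frac{d\lambda_i\,dx_i}{\lambda_i}=\frac{dm_0\cdots dm_{2k-1}}{V(\Lambda)^2}. \tag{A.4}$$

A closely related change of variables underlies the matrix models of Dumitriu and Edelman (2002).

Define $g_{2j}(t)=(2j-1)!!\,t^j$ and $g_{2j+1}(t)=0$, with $g_0=1$. These are the moments of $\mathrm N(0,t)$ when $t\ge0$. Finally, put

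$$I_K(t)=\frac{\delta^{2K+1}\min(\delta,st^K)}{s^{K+1}t^{K(K+1)}}.$$

Suppose that $y\in[y_1,1]\cap(0,1]$ and that $K\ge0$ is the largest integer with $Ky<1$. Then $1-\beta-jy\ge0$ for $j<K$, and summing the terms of $F$ gives

$$I_K(\delta^y)=\delta^{2-\beta+F(y)}. \tag{A.5}$$

### A.3 PROOF OF PROPOSITION 1

Fix $y\in\mathcal Y$ and let $K$ be as in (A.5). Put $\delta_1=\delta/\ell$ and $u=\delta^{v(y)}\ell^{-K-1}$. Restrict $t$ to $[\delta^y/(2\ell),\delta^y/\ell]$, an interval of prior probability $\delta^{y+o(1)}$. The definitions of $K$ and $v$ give

$$t^{K+1}\le\delta_1=o(t^K),\qquad us^{2K}=o(t^K),\qquad us^{2K+2}\le\delta_1. \tag{A.6}$$

Also $t\le s^2$ if $K\ge1$.

Write $\Gamma=\Gamma_0+\sum_{k\le d}\Gamma_k$ as a sum of independent gamma processes. Here $\Gamma_k$ corresponds to the $k$th rescaled term of (A.1), and $\Gamma_0$ to all the other terms.

*Construction near one mean.* Fix $k\le d$ and move the origin to $\mu_k$. Let $G$ be any measure with

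$$\int(1+|x/s|)^{2K+2}\exp\{(x/s)^2/\tau_0\}\,G(dx)\le u. \tag{A.7}$$

A copy of $\Gamma_k$ satisfies (A.7) with probability at least $cu^{a_k'}$, by Lemma 1. Consider the box of moment vectors

$$\begin{aligned}|m_j+m_j(G)-p_kg_j(t)|&\le\delta_1,\qquad 0\le j\le2K,\\ |m_{2K+1}+m_{2K+1}(G)|&\le\min(\delta_1,st^K).\end{aligned} \tag{A.8}$$

Since $|m_j(G)|\le us^j$, it follows from (A.6) that $m_j/t^{j/2}=p_kg_j(1)+o(1)$ for $j\le2K$, uniformly on the box. Every vector in the box therefore belongs to a unique $(K+1)$-atom measure $\Lambda$, and $V(\Lambda)\le Ct^{K(K+1)/2}$.

The polynomials $\varphi_j$ of $\Lambda$ have bounded coefficients as polynomials in $x/\sqrt t$. All entries of its Jacobi matrix are $O(\sqrt t)$ except the last diagonal entry $b$, for which

$$|b|\le C\{\sqrt t\,\mathbf 1(K\ge1)+|m_{2K+1}|/t^K\}.$$

By (A.6) and (A.8), $|m_{2K+1}|\le Cst^K$ and $m_{2K+1}^2\le C\delta_1t^K$. The first bound shows that all atoms of $\Lambda$ lie in $[-Cs,Cs]$. Their masses are then at least $ct^K/s^{2K}$, which exceeds $u$ for large $n$.

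To bound the next moment, expand the $(2K+2)$th power of the Jacobi matrix. A closed path of this length from the first index uses the entry $b$ at most twice. Hence

$$m_{2K+2}(\Lambda)\le C(t^{K+1}+t^Kb^2)\le C\delta_1.$$

Thus, whenever $\Gamma_k=\Lambda+G$ for such a pair,

$$|m_j(\Gamma_k)-p_kg_j(t)|\le\delta_1\quad(j\le2K+1),\qquad\int x^{2K+2}e^{x^2/\tau_0}d\Gamma_k\le C\delta_1. \tag{A.9}$$

There is at most one such decomposition, because $\Lambda$ must consist of the $K+1$ heaviest atoms. So (A.2) computes the probability that one exists. On the box the masses are bounded above, and the base density at each atom is at least $c/s$. By (A.4) and (A.5), the probability is at least

$$cu^{a_k'}\,\frac{\delta_1^{2K+1}\min(\delta_1,st^K)}{s^{K+1}t^{K(K+1)}}=\delta^{a_k'v(y)+2-\beta+F(y)+o(1)}.$$

We also require $\int\exp\{(x-\mu_1)^2/\tau_0\}\,d\Gamma_0\le\delta_1$. This has probability at least $c\delta_1^{B'}$ by Lemma 1. Since $0\le v\le1$, all our requirements on $(\Gamma,t)$ hold together with probability at least $\delta^{E^*+\zeta+o(1)}$.

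*The likelihood on this event.* For a signed measure $N$ with $\int e^{x^2/(2\tau)}d|N|<\infty$,

$$\int\frac{f_{N,\tau}(z)^2}{\phi(z|0,\tau)}\,dz=\iint e^{xx'/\tau}N(dx)N(dx')=\sum_{j\ge0}\frac{m_j(N)^2}{j!\,\tau^j}.$$

By Minkowski's inequality, the square root of the sum over $j\ge2K+2$ is at most $C\int x^{2K+2}e^{x^2/(2\tau)}d|N|$. Since $\tau_0/2\le\tau\le\tau_0$, we have $f_0\ge c\phi(\cdot|\mu_k,\tau)$ for each $k$.

Apply the identity to $N=\Gamma_k-p_k\mathrm N(\mu_k,t)$ with origin $\mu_k$, using (A.6) and (A.9). Apply it also to $\Gamma_0$ with origin $\mu_1$. This gives

$$\int(f_{\Gamma,\tau}-f_0)^2/f_0\le C\delta_1^2.$$

It follows that $|S-1|\le C\delta_1\le\delta$, and that $(P,\tau)$ lies in

$$\mathcal C=\left\{\int(f_{P,\tau}-f_0)^2/f_0\le C\delta_1^2\right\}.$$

Independence of $S$ and $P$ now yields $\Pi_\nu(\mathcal C)\ge\delta^{E^*-1+\zeta+o(1)}$. Uniformly on $\mathcal C$, the expectation of $(R_n-1)^2$ under $f_0$ is at most $(1+C\delta_1^2)^n-1\to0$. By Fubini's theorem and Markov's inequality, $\int_{\mathcal C}R_n\,d\Pi_\nu\ge\Pi_\nu(\mathcal C)/2$ with probability tending to one. $\square$

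### A.4 PROOF OF PROPOSITION 2

Fix an integer $k_0>E^*+2$, and put $r=k_0^2$, $y_0=1/r$, and $J=2rd$. For a polynomial $q$ and any real $t$, define

$$\mathcal L_tq=\sum_{i\ge0}\frac{t^i}{2^ii!}\int q^{(2i)}dQ_0.$$

For $t\ge0$ this is the integral of $q$ against $Q_0*\mathrm N(0,t)$.

**Step 1: Reduction to a prior probability.** Let $\mathcal A$ be the event that the first $J$ sample moments are within $\delta\ell$ of those of $f_0$. Its probability under $f_0$ tends to one. For any measurable set $\mathcal B$,

$$\mathbb E_{f_0}\left[\mathbf 1_{\mathcal A}\int_{\mathcal B}R_n\,d\Pi_\nu\right]=\int_{\mathcal B}\Pr\nolimits_{P,\tau}(\mathcal A)\,d\Pi_\nu. \tag{A.10}$$

On $\mathcal A$ we have $\sum X_i^2\le Cn$. Since $\mathbb E_{P,\tau}e^{-X_1^2}\le(1+2\tau)^{-1/2}$, the set $\{\tau>T\}$ makes a negligible contribution to (A.10) for a large fixed $T$.

Suppose that $\tau\le T$ and that one of the first $J$ moments of $f_{P,\tau}$ differs from that of $f_0$ by more than $\delta^{1-\epsilon}$. For each integer $p\ge1$, the Marcinkiewicz–Zygmund and Markov inequalities give, for large $n$,

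$$\Pr\nolimits_{P,\tau}(\mathcal A)\le C_p\,\delta^{2p\epsilon}\left(1+\int|x|^{2pJ}dP\right).$$

The last factor has bounded prior mean. This set therefore makes a negligible contribution for every fixed $\epsilon>0$, and hence also along some sequence $\epsilon_n\to0$.

On what remains, we invert the triangular relation between the moments of $P$ and those of $f_{P,\tau}$. If also $|S-1|\le\delta$, we obtain

$$\tau\le T,\qquad|m_j(\Gamma)-\mathcal L_tx^j|\preceq\delta,\quad0\le j\le J. \tag{A.11}$$

Call an atom *significant* if its mass is at least $e^{-\ell^2}$. The number of significant atoms is Poisson with mean $O(\ell^2)$. Outside an event of negligible probability there are at most $\ell^3$ of them, and, by Markov's inequality, the other atoms contribute at most $e^{-\ell^2/2}$ to $\int(1+|x|)^Jd\Gamma$. Let $\mathcal M$ be the event that these two properties hold together with (A.11) and $|S-1|\le\delta$.

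By the independence of $S$ and $P$, (A.10), and Markov's inequality, it suffices to prove that

$$\Pr(\mathcal M\cap\mathcal G_\theta^c)\preceq\delta^{E^*+2g} \tag{A.12}$$

for some $g>0$ and all sufficiently small $\zeta$, with both choices independent of the functions $h_l$.

**Step 2: Large and negative values of $t$.** If $t\ge\delta^{y_0}$, then

$$D_{k_0}\{Q_0*\mathrm N(0,t)\}\ge ct^{k_0(k_0-1)/2}\ge c\delta^{1/2}.$$

On $\mathcal M$ the same bound, with a smaller $c$, holds for the measure formed by the significant atoms. By (A.3), some $k_0$-atom part has $V(\Lambda)\succeq\delta^{1/2}$. Given $t$ and $\Gamma-\Lambda$, condition (A.11) confines the first $2k_0$ moments of $\Lambda$, starting with $m_0$, to a box of volume $\preceq\delta^{2k_0}$. The density of $\nu$ is at most $C/s$. So by (A.2) and (A.4), this case has probability

$$\preceq s^{-k_0}\delta^{2k_0-1}\le\delta^{k_0-1}\le\delta^{E^*+1}.$$

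Next let $t<0$, and put $q(x)=\prod_k(x-\mu_k)$. By (A.11), the integral of $q^2$ against $\Gamma*\mathrm N(0,|t|)$ is $\preceq\delta$. A monic polynomial of degree $d$ has mean square at least $d!\,|t|^d$ under any normal law of variance $|t|$. Thus $|t|\preceq\delta^{1/d}$. Moreover,

$$\mathcal L_tq^2=t\int(q')^2dQ_0+O(t^2),\qquad\int q^2d\Gamma\ge0.$$

Since $\int(q')^2dQ_0>0$, (A.11) improves the bound to $|t|\preceq\delta$.

From now on, therefore, $\bar t=\delta^y$ with $y\in[y_0,1]$, and $|t|\preceq\bar t$.

**Step 3: Local moments.** Choose disjoint fixed closed intervals $U_k$ centered at the $\mu_k$, with radius less than half the distance between any two of the $\xi_l$. Since $\mathcal L_tq^{2r}=O(|t|^r)$, we have $\int q^{2r}d\Gamma\preceq\delta$.

For $j\le2r$, Hermite interpolation gives a polynomial $q_{kj}$ of degree below $J$ that agrees with $(x-\mu_k)^j\mathbf 1_{U_k}(x)$ through order $2r-1$ at every true mean. Then

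$$|q_{kj}(x)-(x-\mu_k)^j\mathbf 1_{U_k}(x)|\le Cq(x)^{2r}\quad\text{for all }x,\qquad\mathcal L_tq_{kj}=p_kg_j(t)+O(|t|^r).$$

It follows that

$$\left|\int_{U_k}(x-\mu_k)^jd\Gamma-p_kg_j(t)\right|\preceq\delta\quad(j\le2r),\qquad\int_{(\cup U_k)^c}(1+|x|)\,d\Gamma\preceq\delta. \tag{A.13}$$

Expand $x\mapsto\phi(\cdot|x,\tau)$ in $L_1$ about each $\mu_k$ through order $2r-1$. Expand $\phi(\cdot|\mu_k,\tau+t)$ in $t$ through order $r-1$, using the heat equation. Comparing the expansions by (A.13) gives $\|f_{P,\tau}-f_0\|_1\preceq\delta$.

Let $\Delta(x)=\min_k|x-\mu_k|$. Moving each point to the nearest true mean and then correcting the weights shows that

$$\tfrac12\int\Delta\,d\Gamma\le W_1(P,Q_0)\preceq\delta+\sum_k\int_{U_k}|x-\mu_k|\,d\Gamma. \tag{A.14}$$

**Step 4: The basic upper bound.** Fix $y^\circ\in[y_0,1]$, and let $K$ be the largest integer with $Ky^\circ<1$. Note that $K<r$. By compactness, it is enough to prove (A.12) on the event $|y-y^\circ|\le\eta$, for some $\eta,g>0$ depending on $y^\circ$.

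We take $\eta$ small enough that $K(y^\circ+\eta)<1$, and we take $\zeta\le\eta$. Constants in $O(\eta)$ terms will not depend on the $h_l$. If $K\ge1$, then $t=\bar t$. The bound has three factors.

*(a) The variance.* The permitted values of $t$ have prior probability $\preceq\delta^{y^\circ-\eta}$.

*(b) The selected atoms.* Work in $U_k$, with origin $\mu_k$. By (A.13), the local moments satisfy $m_j/\bar t^{\,j/2}\to p_kg_j(1)$ for $j\le2K$. Applying (A.3) to the significant atoms, we can select a $(K+1)$-atom part $\Lambda_k$ in $U_k$ with

$$V(\Lambda_k)\succeq\bar t^{\,K(K+1)/2},\qquad m_{2K}(\Lambda_k)\le C\bar t^{\,K}. \tag{A.15}$$

Given $t$ and the remainder $\Gamma-\sum_k\Lambda_k$, each of $m_0(\Lambda_k),\ldots,m_{2K+1}(\Lambda_k)$ is confined by (A.13) to an interval of length $\preceq\delta$.

Call $\{x\in U_k:|x|\le s\ell\}$ the *window*. The density of $\nu$ is at most $C/s$ in the window, and at most $C$ in the rest of $U_k$.

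Suppose first that $\Lambda_k$ lies in the window. Let $\pi_K$ be its monic orthogonal polynomial of degree $K$. Since $\pi_K$ has the least norm among monic polynomials of that degree,

$$\left|\int x\pi_K^2\,d\Lambda_k\right|\le s\ell\,m_{2K}(\Lambda_k)\le Cs\ell\,\bar t^{\,K}.$$

The integral equals $m_{2K+1}$ plus a function of the lower moments. Given those moments, $m_{2K+1}$ therefore ranges over a set of length $\preceq\min(\delta,s\bar t^{\,K})$. By (A.4), the integral over such $\Lambda_k$ in (A.2) is $\preceq I_K(\bar t)$.

If some atom of $\Lambda_k$ lies outside the window, the integral is

$$\preceq s^{-K}\delta^{2K+2}\,\bar t^{\,-K(K+1)}=I_K(\bar t)\max(s,\delta/\bar t^{\,K})\le I_K(\bar t). \tag{A.16}$$

These bounds are uniform in the remainder.

*(c) The remainder.* By (A.13), the local moment of order $2j$ is $\preceq\delta^{\min(jy,1)}$ for $j\le r$. Hence every atom with $\Delta(x)\ge s/\ell$ has mass $\preceq\delta^{v(y)}$. Every atom with $\Delta(x)\ge1/\ell$ has mass $\preceq\delta$. The remainder inherits these restrictions, and in (A.2) it has the law of $\Gamma$.

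If $\beta>0$, then

$$\nu\{s/\ell\le\Delta<1/\ell\}\to\sum_ka_k',\qquad\nu\{\Delta\ge1/\ell\}\to B'.$$

If $\beta=0$, then $v=1$ and $\nu\{\Delta\ge1/\ell\}\to|\nu|$. In both cases, Lemma 1 and independence on disjoint sets bound the probability of the restrictions by a quantity $\preceq\delta^{B+Av(y^\circ)-O(\eta)}$.

Apply (A.2) to all $d(K+1)$ selected atoms at once. The three factors give

$$\Pr(\mathcal M,\ |y-y^\circ|\le\eta)\preceq\delta^{y^\circ+B+Av(y^\circ)-O(\eta)}\,I_K(\delta^{y^\circ})^d. \tag{A.17}$$

We record one refinement of (c). Conditional on its restrictions, the remainder is still Poisson, with a smaller intensity. Therefore:

**(R)** Requiring the remainder to have a significant atom in a given set $Z$ multiplies the bound by at most $(1+\ell^2)\nu(Z)$.

**Step 5: Values $y^\circ\notin\mathcal Y$.** If $y^\circ\ge y_1$, then (A.5) shows that the exponent in (A.17) is

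$$E(y^\circ)+d(2-\beta)+B-O(\eta).$$

This exceeds $E^*$ for small $\eta$.

If $y^\circ<y_1$, then $K\ge1$, and for small $\eta$ the ratio $s\ell/\sqrt t$ is bounded by a negative power of $n$. We claim that at most one atom of each $\Lambda_k$ lies in the window. The quantity $V(\Lambda_k)/t^{K(K+1)/2}$ is the squared determinant of the matrix with rows

$$\sqrt{\lambda_i}\,\bigl(1,\ x_i/\sqrt t,\ \ldots,\ (x_i/\sqrt t)^K\bigr).$$

These rows have bounded norms. If two atoms lay in the window, subtracting a multiple of one row from the other would leave a row of norm $O(s\ell/\sqrt t)$. Hadamard's inequality would then contradict (A.15).

We may thus replace $I_K$ in (A.17) by $s^{-1}\delta^{2K+2}t^{-K(K+1)}$. The exponent is then at least

$$y^\circ+2d\sum_{j\ge1}(1-jy^\circ)_++d(2-\beta)+B-O(\eta).$$

The function $y+2d\sum_{j\ge1}(1-jy)_+$ is strictly decreasing on $(0,1]$. Its value at $y_1$ is at least $E(y_1)$, since $v(y_1)=0$. The exponent again exceeds $E^*$ for small $\eta$.

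**Step 6: Values $y^\circ\in\mathcal Y$.** Now (A.17) has exponent $E^*-O(\eta)$. Fix $0<\vartheta<\theta/4$, requiring also $4\vartheta<y^\circ-2\beta$ if $y^\circ>2\beta$. We choose $\eta$ last. Any event on which (A.17) improves by a fixed positive power of $\delta$ can therefore be discarded. We show that $\mathcal G_\theta$ holds on what remains, with $y^\circ$ as the minimizer in Theorem 1. The assertions about $t$ and the density are already established.

*The lower bound on $W_1$.* If $y^\circ<1/2$, the second and fourth local moments have exact orders $t$ and $t^2$. Hölder's inequality gives $\int\Delta\,d\Gamma\ge c\sqrt t$, which suffices by (A.14).

If $y^\circ\ge1/2$, then $\rho(y^\circ)=v(y^\circ)+\beta$. This follows from (3.2) when $2\beta<y^\circ<1$, and directly when $y^\circ$ is $y_1$ or $1$. Suppose that $W_1(P,Q_0)<\delta^{\rho(y^\circ)+\vartheta}$. Then every atom with $\Delta\ge s/\ell$ has mass $\preceq\delta^{v(y^\circ)+\vartheta}$. Factor (c) improves by $\delta^{A\vartheta-O(\eta)}$, so this event is discarded.

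*The upper bound when $y^\circ\le1/2$ or $y^\circ=2\beta$.* Here $\rho(y^\circ)=y^\circ/2$. The Cauchy–Schwarz inequality with (A.13) and (A.14) gives $W_1\preceq\sqrt{\bar t}$.

*The upper bound when $\beta>1/2$.* Here $y^\circ=1$ and $K=0$. By (A.16), a selected atom outside its window gains a factor $s$. By (R), a significant atom of the remainder in $\{s\ell<\Delta\le\delta^\vartheta\}$ gains a factor $\preceq\delta^\vartheta$. Discard both events. Bounding the contribution from $\Delta>\delta^\vartheta$ by means of the second local moment gives

$$W_1\preceq s+\bar t\,\delta^{-\vartheta}.$$

This suffices because $\rho(1)=\beta\le1$.

*The case $y^\circ>2\beta$.* Put $\kappa=\lfloor1/y^\circ\rfloor$ and $Z_k=\{|x-\mu_k|\le s\delta^\vartheta\}$, so that $\nu(Z_k)\le C\delta^\vartheta$. We first discard the event that some $Z_k$ contains more than $\kappa$ significant atoms.

If $y^\circ=1$, then $\kappa=1$ and only one atom is selected in $U_k$. The event is discarded by (R).

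Otherwise $\beta>0$, and (3.2) gives $\kappa=K$ and $v(y^\circ)=K(y^\circ-2\beta)$. The set $\{s/\ell\le|x-\mu_k|\le s\ell\}$ has $\nu$-measure tending to $a_k'$. If it contains no atom heavier than $\delta^{v(y^\circ)+\vartheta/4}$, factor (c) improves by $\delta^{a_k\vartheta/4-O(\eta)}$. So we may assume that it contains such an atom $(\lambda,x)$.

Restrict $\Gamma$ to the points within $C_1\sqrt t$ of $\mu_k$. By the bound on the local moment of order $2K$, this changes the scaled local moments of order at most $2K-2$ by $O(C_1^{-2})$. For a large fixed $C_1$, (A.3) therefore supplies a $K$-atom part $\Lambda'$ in this interval with $V(\Lambda')\succeq t^{K(K-1)/2}$. Its atoms $x_i$ are at distance at least $s/(2\ell)$ from $x$. Hence

$$V(\Lambda'+\lambda\delta_x)=V(\Lambda')\,\lambda\prod_{i=1}^K(x-x_i)^2\succeq t^{K(K+1)/2}\,\delta^{\vartheta/4+O(\eta)}.$$

Use $\Lambda'+\lambda\delta_x$ as the selected part in $U_k$. By (A.4), factor (b) increases by at most $\delta^{-\vartheta/2-O(\eta)}$. But $x\notin Z_k$, so at most $K$ selected atoms lie in $Z_k$. If $Z_k$ contains more than $K$ significant atoms, (R) contributes a factor $\preceq\delta^\vartheta$. The net gain is $\delta^{\vartheta/2-O(\eta)}$, and the event is discarded.

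Each $Z_k$ now contains at most $\kappa$ significant atoms. For $j\le2\kappa-1$, (A.13) gives

$$\int_{U_k\setminus Z_k}|x-\mu_k|^j\,d\Gamma\preceq\bar t^{\,\kappa}(s\delta^\vartheta)^{j-2\kappa}. \tag{A.18}$$

If $\kappa=1$, the contribution of $U_k\setminus Z_k$ to $\int\Delta\,d\Gamma$ is thus $\preceq\bar t/(s\delta^\vartheta)$. The first local moment is $\preceq\delta$ in absolute value, so the contribution of the single significant atom in $Z_k$ obeys the same bound. By (A.14),

$$W_1\preceq\delta^{y^\circ-\beta-\vartheta-\eta}.$$

This is the last upper bound needed for Theorem 1.

Finally, for any $\kappa$, the ratio $\sqrt{\bar t}/(s\delta^\vartheta)$ is bounded by a negative power of $n$. For $j\le2\kappa-1$, both (A.18) and the error in (A.13) are therefore $o(\bar t^{\,j/2})$. After centering at $\mu_k$ and scaling by $\sqrt{\bar t}$, the significant atoms in $Z_k$ form a measure whose moments through order $2\kappa-1$ converge uniformly to those of $p_k\mathrm N(0,1)$.

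The $\kappa\times\kappa$ Hankel matrix of this measure is eventually positive definite, so it has exactly $\kappa$ atoms. The inverse of the moment map is continuous, so these atoms and their masses converge to $z_i$ and $p_k\omega_i$. As $S\to1$, the event in Theorem 2 holds. This proves (A.12). $\square$

### A.5 PROOFS OF THE COROLLARIES

**Proof of Corollary 1:** If $\beta=0$ or $\beta\ge1/2$, then $\mathcal Y=\{1\}$. The same holds if $A<d-1$, because all slopes in (3.1) are then negative. We always have $\rho(y)\le\rho(1)=\max(\beta,1-\beta)$. This proves (i) and (ii).

In (iii), the slope of $E$ just to the left of $1$ is $1-d+A>0$. Hence $\max\mathcal Y<1$. For small $\theta$, Theorem 1 gives $\bar t>\delta$, and so $t>0$. $\square$

**Proof of Corollary 2:** Fix $0<\epsilon<1$ and suppose that $2A\beta\le(1-\epsilon)d$. For $1/(K+1)\le y\le1/K$ we have $F(y)\ge K(1-\beta)-1$ and $v(y)\ge1-2(K+1)\beta$. Therefore

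$$E(y)\ge A+dK(\epsilon-\beta)-2d,\qquad E(1)\le A+1.$$

For large $A$, all minimizers are thus bounded below by a positive constant depending only on $\epsilon$. Since $\rho(y)\ge\max(y/2,\beta)$ on $\mathcal Y$, the infimum in (i) is at least $(1-\epsilon)d/(2A)$ for large $A$.

At $\beta=d/(2A-d)$, both sequences in (3.3) are strictly decreasing in $K$, and $1\notin\mathcal Y$. The largest minimizer is therefore $2\beta$, or the last $y_K'$ or $y_K''$ that is at least $2\beta$. Each of these is $2\beta\{1+O(\beta)\}$. This proves (i).

For (ii), the first paragraph leaves only boundedly many $K$ to consider, and it excludes $y_1$. By (3.3),

$$E(y_K')-A\to\frac1K+(d-2b)K-d-2b.$$

The limit of $E(y_K'')-A$ is larger by $b>0$. The value $E(1)-A=1-2b$ exceeds the limit of $E(y_1')-A$. Under the stated inequalities, $1/K+(d-2b)K$ has its unique minimum over the positive integers at $K=\kappa$. So $\mathcal Y=\{y_\kappa'\}$ for large $A$. Then also $y_\kappa'>2\beta$ and $\lfloor1/y_\kappa'\rfloor=\kappa$. $\square$
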